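# Beyond Begin, After, and Later: the Largest Decidable Extension in Allen's Algebra over Strongly Discrete Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

Bresolin, Sala, and Sciavicco proved that the interval temporal logic $AB\bar B\bar L$ is EXPSPACE-complete over strongly discrete linear orders, and that it is maximal for decidability among the logics of basic Allen relations. We consider modalities for all $2^{13}$ relations of Allen's algebra, that is, for arbitrary unions of basic relations. An explicit criterion divides them into 4056 *tame* and 4136 *wild* relations. Adding all tame modalities to $AB\bar B\bar L$ at once gives a strictly more expressive logic. It is still EXPSPACE-complete over the class of strongly discrete orders, and separately over the finite orders, $\mathbb N$, $\mathbb Z^-$, and $\mathbb Z$. Adding a single wild modality makes satisfiability undecidable over $\mathbb Z$ and over the class of strongly discrete orders, and not primitive recursive in the other three cases.

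## 1 Introduction

Interval temporal logics evaluate formulas on periods of time, and their modalities move from one period to another. The standard example is Halpern and Shoham's HS [9]. It has a modality for each of Allen's basic relations [1] *meets* ($A$), *begins* ($B$), *ends* ($E$), *during* ($D$), *overlaps* ($O$), and *later* ($L$), and for their inverses. HS is undecidable over the usual time lines, and much work has gone into finding its decidable fragments.

The fragment $AB\bar B$ is EXPSPACE-complete over $\mathbb N$ [16], whereas $A\bar AB\bar B$ is decidable over finite orders and undecidable over $\mathbb N$ [15]. Bresolin, Sala, and Sciavicco [5] showed that the intermediate fragment $AB\bar B\bar L$ is EXPSPACE-complete over strongly discrete orders. This result was later carried over to the classes of all, dense, and discrete orders [4]. The classification of HS fragments over strongly discrete orders was completed in [3], and it confirms that no undefinable basic relation can be added to $AB\bar B\bar L$ without losing decidability.

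Allen's algebra, however, consists of all *unions* of basic relations, and a union may behave better than its parts. Following the coarse algebras of Golumbic and Shamir [8], Muñoz-Velasco et al. [17] studied two logics built on unions. Their logic $\mathrm{HS}_3$, with modalities for *before*, *later*, and *intersects*, is PSPACE-complete in the finite/discrete case, while the finer $\mathrm{HS}_7$ is undecidable.

In this paper we determine how far $AB\bar B\bar L$ can be extended within Allen's algebra over strongly discrete orders. We call a relation *tame* if it avoids six simple patterns (Definition 1), and *wild* otherwise. We prove the following.

- The extension of $AB\bar B\bar L$ by all 4056 tame relations is EXPSPACE-complete over the strongly discrete orders, and over each of their four kinds (Theorem 12). It contains $\mathrm{HS}_3$ and is strictly more expressive than $AB\bar B\bar L$.
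- The extension by any wild relation is undecidable over $\mathbb Z$ and over the class of strongly discrete orders. It is not primitive recursive over any of the four kinds (Theorem 16).

This strengthens both the complexity theorem and the maximality statement of [5].

As in [5, 16], we scan a model by right endpoints and follow the *column* of intervals that start at each point. The contraction argument of [5] keeps a bounded set of witnesses at each step. This is not enough here, since a tame modality can force one block of points to be at least as long as the next. We show that the need for unboundedly many witnesses can be confined to a bounded number of cuts, and we solve the resulting constraints by a pumping argument over the phases between the cuts. The use of exact and "large" counts there is in the spirit of Karp and Miller [12], and the treatment of the infinite phase is related to that of finite domains in [11]. The lower bounds adapt the reductions from faulty counter machines in [3, 15] and the use of a difference modality for counting in [10].

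Section 2 defines the logics and the tame relations. Section 3 gives the decision procedure. Section 4 derives the complexity bounds and treats the wild relations, and Section 5 concludes.

## 2 The interval temporal logics $AB\bar B\bar L[\mathcal R]$

### 2.1 Syntax and semantics

A linear order is *strongly discrete* if any two of its points have finitely many points between them. We identify such an order with a convex subset of $\mathbb Z$. There are four kinds: the finite orders, $\mathbb N$, $\mathbb Z^-$, and $\mathbb Z$. A *standard class* is a non-empty union of these kinds.

An *interval* is a pair $[x,y]$ of points with $x<y$. The basic relation from $[x,y]$ to $[x',y']$ is given by this table.

| | $y'<x$ | $y'=x$ | $x<y'<y$ | $y'=y$ | $y'>y$ |
|---|---|---|---|---|---|
| $x'<x$ | $\bar L$ | $\bar A$ | $\bar O$ | $\bar E$ | $\bar D$ |
| $x'=x$ | | | $B$ | $\mathit{Eq}$ | $\bar B$ |
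| $x<x'<y$ | | | $D$ | $E$ | $O$ |
| $x'=y$ | | | | | $A$ |
| $x'>y$ | | | | | $L$ |

An *Allen relation* $R$ is a set of basic relations, read as their union. For a set $\mathcal R$ of Allen relations, the formulas of $AB\bar B\bar L[\mathcal R]$ are built from proposition letters with Boolean connectives and the modalities $\langle A\rangle,\langle B\rangle,\langle\bar B\rangle,\langle\bar L\rangle$, and $\langle R\rangle$ for $R\in\mathcal R$. A model assigns an arbitrary set of intervals to each letter. The formula $\langle R\rangle\varphi$ holds on $I$ if $\varphi$ holds on some $J$ with $I\,R\,J$, and $[R]\varphi$ abbreviates $\neg\langle R\rangle\neg\varphi$. A formula is *satisfiable* over a class if it holds on some interval of a model based on an order of that class.

### 2.2 Corners, sides, and tame relations

An interval $[x,y]$ *crosses* a point $c$ if $x\le c<y$. If $[x,y]$ and $[x',y']$ cross the same point, their relation lies in the upper right $3\times3$ block of the table, and it is determined by the signs of $x'-x$ and $y'-y$. The *corners* of this block are
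$$\bar O=(-,-),\qquad \bar D=(-,+),\qquad D=(+,-),\qquad O=(+,+).$$
A *side* is a pair of corners that agree in one sign. We name the four sides by the inequalities $x'<x$, $x'>x$, $y'<y$, and $y'>y$.

**Definition 1.** An Allen relation $R$ is *wild* if it satisfies one of the following conditions, and *tame* otherwise.

- **(W1)** $R$ contains a corner but no side.
- **(W2)** $R$ contains no corner, contains $E$ or $\bar E$, and does not contain all of $E,\mathit{Eq},\bar E$.
- **(W3)** $\bar A\in R$ and $\bar L,\bar O,D\notin R$.
- **(W4)** $E\in R$ and $D,O,L\notin R$.
- **(W5)** $\bar A\in R$ and $\bar L,\bar O,L\notin R$.
- **(W6)** $R$ contains $\bar O$ or $\bar E$, and $\bar L,\bar D,L\notin R$.

The tame basic relations are $\mathit{Eq},A,B,\bar B,L,\bar L$. Every relation containing all four corners is tame, for instance inequality and the relation $\mathit{Int}$ of having a point in common. So are "ends later", $\{\bar D,\bar B,O,A,L\}$, and "ends at the same point or lies later", $\{E,\mathit{Eq},\bar E,L\}$.

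To count the tame relations, note that $A,B,\bar B$ do not occur in the definition. There are $9\cdot8+3=75$ ways to choose the corners and $E,\mathit{Eq},\bar E$ so as to avoid (W1) and (W2). Choosing $\bar A,\bar L,L$ as well, we get:

- $300-11=289$ tame choices with $L$;
- $2\cdot70=140$ with $\bar L$ but not $L$;
- $50+28=78$ with neither.

The total is $8\cdot507=4056$.

**Proposition 2.** *The modality $\langle\mathit{Int}\rangle$ is not definable in $AB\bar B\bar L$ over $\mathbb Z$.*

*Proof.* For $m\ge2$, let $p$ hold exactly on the intervals $[4mj,4mj+2m]$, $j\in\mathbb Z$, and let all other letters be false. Then $\langle\mathit{Int}\rangle p$ holds on $[m,m+1]$ and fails on $[3m,3m+1]$.

Fix an $AB\bar B\bar L$-formula $\varphi$. By periodicity, each subformula $\langle\bar L\rangle\psi$ holds everywhere or nowhere, and can be replaced by a constant. The truth of $\varphi$ on $[z,z+1]$ is then expressed by a first-order sentence about $(\{z,z+1,\dots\},<,p)$, of quantifier rank bounded independently of $m$. For $0<z<4m$, this structure consists of $4m-z$ points that occur in no $p$-pair, followed by a part that does not depend on $z$. For large $m$, Duplicator wins the Ehrenfeucht–Fraïssé game of that rank on orders of sizes $3m$ and $m$, and hence on the structures for $z=m$ and $z=3m$. So $\varphi$ does not separate the two intervals. ∎

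### 2.3 Columns, demands, and systems

From here to the end of Section 3 we work over $\mathbb Z$. For a set $S$ of intervals, $\ell(S)$ and $r(S)$ are its sets of left and right endpoints, and $S_x=\{y:[x,y]\in S\}$ is its *column* at $x$. We write $\langle R\rangle S$ for the set of intervals $I$ such that $I\,R\,J$ for some $J\in S$.

**Definition 3.** A *system* has variables $P$ for sets of points and variables $S$ for sets of intervals. It is a finite conjunction of statements of two forms.

- A *column constraint* is $\forall x\,\theta(x,\vec P,\vec S_x)$. Here $\theta$ is a monadic second-order (MSO) formula over $(\mathbb Z,<)$, applied to point variables and to the columns of interval variables at the single point $x$.
- A *demand* $\mathrm{dem}(P,S)$ says that there is a point $c$ such that every $y\in P$ is the right endpoint of a member of $S$ crossing $c$.

## 3 Deciding the satisfiability problem for tame relations

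We first solve systems, and then show that systems can express every tame modality.

### 3.1 Solving systems in exponential space

**Theorem 4.** *Fix a finite set $\Theta$ of MSO formulas. Solvability of systems whose column constraints use only formulas of $\Theta$ is in EXPSPACE.*

*Proof.* Consider a system with $n$ conjuncts.

**Automata.** By the composition theorem for ordered sums [21], each $\theta(x,\vec P,\vec S_x)$ is equivalent to a finite disjunction of formulas $\lambda\wedge\lambda'$, where $\lambda$ speaks about the labelled order $(-\infty,x]$ and $\lambda'$ about $(x,+\infty)$. Since $S_x\subseteq(x,+\infty)$, the formula $\lambda$ depends only on point variables. We add a point variable for the set of $x$ at which $\lambda$ holds. Its definition is an MSO sentence about point variables.

Each $\lambda'$ is recognized by a Büchi automaton [6]. Each MSO sentence over $\mathbb Z$ is recognized by a finite automaton with a Büchi condition in each direction [19]. All these automata have constant size. We take products and write the runs of the two-sided automata into the letters. In exponential time, this yields the following objects of size $2^{O(n)}$.

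- An alphabet $\Sigma$, whose letters fix the point variables, with sets $\Gamma\subseteq\Sigma^2$ and $\Sigma^-,\Sigma^+\subseteq\Sigma$. A word $w:\mathbb Z\to\Sigma$ is *admissible* if its adjacent pairs are in $\Gamma$, and it meets $\Sigma^-$ infinitely often to the left and $\Sigma^+$ infinitely often to the right.
- A Büchi automaton with states $Q$, accepting states $F$, and initial states $Q_a$ for each $a\in\Sigma$. A *thread born at $x$* is an accepting run $\rho:[x,+\infty)\to Q$ with $\rho(x)\in Q_{w(x)}$ that reads $w(y)$ in its step to $y$. For each variable $S$, the state $\rho(y)$ contains a guessed *$S$-bit*, which says whether $y\in S_x$.

The solutions of the column constraints are exactly the assignments described by an admissible word together with one thread born at each point.

We also let the automaton postpone acceptance. It raises a flag on visiting an accepting state and may lower it at any later step, and the new accepting states are those where the flag has just been lowered. Thus any finitely many threads can be changed, after any given point and without altering their $S$-bits, so that they visit $F$ *simultaneously* infinitely often.

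**Phases and types.** Guess $m\le n$, with $m\ge1$, and an *index* $i\in\{1,\dots,m\}$ for each demand. We look for a solution with points $c_1<\dots<c_m$ such that each demand of index $i$ holds with $c=c_i$. These points divide $\mathbb Z$ into *phases* $0,\dots,m$. Phase $j$ is $(c_j,c_{j+1}]$, where the first and last phases are unbounded.

In a solution, a thread $\rho$ born in phase $j$ has the *itinerary* $(j;\rho(c_{j+1}),\dots,\rho(c_m))$. Call it *free* if $j=m$, or if $j=0$ and infinitely many threads share its itinerary. Only finitely many threads are not free. By postponement and the pigeonhole principle, we may assume that there are infinitely many *checkpoints* $y>c_m$ such that each non-free thread is in the same state $e\in F$ at all of them.

The *type* of a thread is its itinerary followed by $e$, or by $*$ if the thread is free. So a type of phase $j$ has the form $(j;q_{j+1},\dots,q_m;e)$, and the number $N$ of possible types is $2^{O(n^2)}$. Put
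$$K_{-1}=1,\qquad K_j=|\Sigma|\,(K_{j-1}+1)^{|Q|N}.$$
Then $\log K_m=2^{O(n^3)}$. A *profile* assigns to each type $t$ of phase $j<m$ a value $\nu(t)\in\{0,\dots,K_j\}\cup\{\mathit{many}\}$. Free types may only receive $0$ or $\mathit{many}$.

**Phase automata.** Given a profile, we define an automaton $\mathcal B_j$ that runs over phase $j$, starting at $c_j$ if $j>0$. Its state at $y$ consists of the letter $w(y)$ and a *register* for each type $t$ of phase at most $j$. If $t$ is of an earlier phase and $\nu(t)$ is a number, the register is a multiset of $\nu(t)$ states. All other registers are subsets of $Q$, non-empty for types of earlier phases. So $\mathcal B_j$ has at most $K_j$ states.

A step from $y-1$ to $y$ *outputs* a type $t(y)$ of phase $j$ and obeys the following rules. Successors and predecessors refer to transitions on $w(y)$.

1. $(w(y-1),w(y))\in\Gamma$.
2. In a multiset register, each element moves to a successor.
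3. In a set register, each old element has a successor among the new elements. For types of earlier phases, each new element also has a predecessor among the old elements.
4. The new register of $t(y)$ contains a state of $Q_{w(y)}$.
5. If $\mathrm{dem}(P,S)$ has index $i$ and $w(y)$ puts $y$ in $P$, then $i\le j$, and the new register of some type of phase less than $i$ contains a state whose $S$-bit is set.

An *entry* of a register is a pair $(y,q)$ such that $q$ is in the register at $y$. Runs of $\mathcal B_0,\dots,\mathcal B_m$ are *good* if the following hold.

- **(G1)** The two runs that meet at $c_i$ agree on $w(c_i)$. In both, the register at $c_i$ of each type of phase less than $i$ contains no state other than its $q_i$.
- **(G2)** Let $t$ have phase $j<m$. If $\nu(t)=0$, then $t$ is never output. If $\nu(t)$ is a positive number, $t$ is output at least $\nu(t)$ times. If $\nu(t)=\mathit{many}$, it is output more than $K_j$ times, and infinitely often if it is free. The run of $\mathcal B_0$ meets $\Sigma^-$ infinitely often.
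- **(G3)** The run of $\mathcal B_m$ meets $\Sigma^+$ infinitely often. It has infinitely many checkpoints, at which the register of each non-free type contains no state other than its $e$. From every entry of the register of a free type, some path through that register visits $F$ infinitely often.

The last requirement becomes a Büchi condition by the breakpoint construction [14]. Keep a *pending* subset of the register. Each pending state must have a successor in the next register that is accepting or pending. The subset must be empty infinitely often, and after being empty it is reset to the whole register. This clearly produces the required paths. Conversely, given such paths, choose one for each state at a reset, and let the pending states be those of the chosen paths that have not met $F$ since.

In particular, if $\mathcal B_m$ has a run satisfying its part of these conditions, it has an ultimately periodic one.

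**From a solution to good runs.** Let $\nu(t)$ be the number of threads of type $t$ if this is at most $K_j$, where $j$ is the phase of $t$, and $\mathit{many}$ otherwise. Output the type of the thread born at each point. Let each register hold the current states of the threads of its type born so far. These runs are good.

**From good runs to a solution.** Take the run of $\mathcal B_m$ ultimately periodic, so that the gaps between checkpoints are bounded. A *stretch* is a segment between two consecutive members of the set formed by $c_1,\dots,c_m$ and the checkpoints.

We treat $j=m-1,\dots,0$ in this order. Let $h_j$ be $|Q|$ times the largest number of points in a stretch to the right of $c_{j+1}$. If $t$ has phase $j$ and $\nu(t)=\mathit{many}$, two steps that output $t$ end in the same state of $\mathcal B_j$. The run therefore contains a cycle that outputs $t$. Repeat this cycle until $t$ is output at least $h_j$ times, and do so for every such $t$. The runs remain good, and the later phases are unchanged up to translation. In the end, the runs together spell an admissible word.

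Now let $t$ have phase $j<m$ and $\nu(t)\ne0$. We construct a non-empty family of accepting paths from $(c_{j+1},q_{j+1})$ that covers all entries of the registers of $t$ in later phases. The family has at most as many paths as there are outputs of $t$.

- If $\nu(t)$ is a number, rule 2 splits the multisets into $\nu(t)$ paths. They connect at the points $c_i$ by (G1), and they visit $F$ at the checkpoints.
- If $\nu(t)=\mathit{many}$ and $t$ is not free, the register is a singleton at both ends of each stretch. By rule 3, every entry in a stretch lies on a path across it, so $h_j$ paths cover the stretch. Concatenating these gives $h_j$ infinite paths, which visit $F$ at the checkpoints.
- If $t$ is free, each of the countably many entries lies on an accepting path from $(c_1,q_1)$, by rule 3, (G1), and (G3). Here $t$ is output infinitely often.

For each $x$ with $t(x)=t$, start a thread in the state given by rule 4 and follow the register to $c_{j+1}$. By (G1), the thread arrives in $q_{j+1}$. Continue it along a path of the family, in such a way that every path is used. Threads born in phase $m$ are supplied by rule 4 and (G3). Every entry used in rule 5 now belongs to a thread born in the phase of its type, so all demands hold.

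**The algorithm.** Guess the indices, the profile, and the letters $w(c_i)$. Search for the runs on the fly, counting the outputs of each type up to $K_j+1$. For $\mathcal B_m$ the search is for a lasso, and for $\mathcal B_0$ it is for a lasso going leftwards from $c_1$. States, counters, and transition tests take space $2^{O(n^3)}$. Savitch's theorem completes the proof. ∎

### 3.2 Expressing tame modalities by systems

A property of sets of points and intervals is *certifiable* if it is obtained from a system by quantifying some variables existentially. An operation is certifiable if its graph is, and a relation $R$ is certifiable if the operation $S\mapsto\langle R\rangle S$ is. Points are coded by singletons.

Certifiable properties are closed under conjunction and existential quantification. They are also closed under disjunction. To see this, guess a switch and make the column constraints conditional on it. Replace each $\mathrm{dem}(P,S)$ by $\mathrm{dem}(P',S)$, where $P'$ is $P$ or $\emptyset$ according to the switch. Certifiable operations can therefore be composed, and defined by certifiable cases. Since $\langle R\rangle S$ distributes over unions in both $R$ and $S$, we may split either into finitely many parts.

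We need limits of intervals. Give $\mathbb Z\cup\{\pm\infty\}$ its compact order topology. An *extended interval* is a pair $x'<y'$ in this space, coded by the set of integers it contains. Relations from an ordinary interval to an extended one are read from the same table. Let $\mathrm{cl}(S)$ be the closure of $S$ among extended intervals.

For an ordinary interval $I$, the set $R(I)$ of extended $J$ with $I\,R\,J$ is open and closed. Hence $\langle R\rangle\mathrm{cl}(S)=\langle R\rangle S$. The set $C_c$ of extended intervals crossing $c$ is compact and open. A set is *pinned* if it is contained in some $C_c$.

**Lemma 5.** *The following are certifiable:*

- *(a) for each MSO formula $\theta$, the operations returning $\{x:\theta(x,\vec P,\vec S_x)\}$ and $\{[x,y]:\theta(x,y,\vec P,\vec S_x)\}$;*
- *(b) the operation $S\mapsto r(S)$ on pinned sets;*
- *(c) the property $J\in\mathrm{cl}(S)$.*

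*Proof.* The graphs in (a) are column constraints. For (b), guess a point crossed by all members of $S$ and check this column by column. The inclusion $r(S)\subseteq P$ is a column constraint, and $P\subseteq r(S)$ is then equivalent to $\mathrm{dem}(P,S)$.

For (c), an ordinary interval is in $\mathrm{cl}(S)$ iff it is in $S$. We have $[x,+\infty]\in\mathrm{cl}(S)$ iff $S_x$ is infinite, and $[-\infty,y]\in\mathrm{cl}(S)$ iff $\{x:y\in S_x\}$ is infinite. Finally, $[-\infty,+\infty]\in\mathrm{cl}(S)$ iff some pinned $S'\subseteq S$ has at most one member in each column and has $r(S')$ infinite. ∎

We call *definable* whatever is obtained by iterating (a). This covers Boolean operations, $\ell(S)$, and selecting members of $S$ by conditions on their endpoints. It also covers the modalities for $\mathit{Eq},B,\bar B,A,L$, and for $\{D,E,O\}$, which says $x<x'<y$.

Let $G$ be a set of intervals and $V$ a set of extended intervals. The pair $(G,V)$ is *flat* if the comparisons of $x'$ with $x$ and $y$ have the same outcomes for all $[x,y]\in G$ and $[x',y']\in V$, or if the same is true of $y'$. In the first case $G\cap\langle R\rangle V$ is definable from $G$ and $r(V)$. In the second it is definable from $G$ and $\ell(V)$.

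**Lemma 6.** *Suppose that $R$ contains a side, and let $V\subseteq C_c$ be closed and non-empty. Choose $[a,b]\in V$ extreme towards that side: with least left endpoint for the side $x'<x$, and correspondingly for the other sides. Every interval $I=[x,y]$ satisfies $I\,R\,[a,b]$ or lies in one of these regions:*

- *$G_1$: $y\le c$;*
- *$G_2$: $x>c$;*
- *$G_3$: $I$ crosses $c$, and the inequality of the side is strictly reversed for $[x',y']=[a,b]$;*
- *$G_4$: $I$ crosses $c$ and $x=a$;*
- *$G_5$: $I$ crosses $c$ and $y=b$.*

*The pair $(G_i,V)$ is flat for $i\le3$. For $i=4,5$, the set $V$ splits into three parts, each flat with $G_i$.*

*Proof.* An interval outside all five regions is related to $[a,b]$ by a corner of the side. On $G_1$ we always have $y'>y$, and on $G_2$ we always have $x'<x$. On $G_3$ the inequality of the side is strictly reversed for all of $V$, by the choice of $[a,b]$. For $G_4$, split $V$ by comparing $x'$ with $a$. For $G_5$, compare $y'$ with $b$. ∎

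**Lemma 7.** *If $R$ satisfies neither (W1) nor (W2), then $S\mapsto\langle R\rangle S$ is certifiable on pinned sets.*

*Proof.* Guess $c$ with $S\subseteq C_c$, and assume $S\neq\emptyset$. By Lemma 5(b), we can certify $\langle R\rangle S'$ on any definable region that is flat with a definable part $S'$ of $S$. In particular this handles $G_1$ and $G_2$.

Suppose $R$ has no corner. Since (W2) fails, on intervals crossing $c$ it acts as a union of some of $B,\mathit{Eq},\bar B$ and possibly the relation $y'=y$. The result is definable from $S$ and $r(S)$.

Otherwise $R$ contains a side. Guess an extreme $[a,b]\in\mathrm{cl}(S)$. Its membership is certified by Lemma 5(c), and its extremality by a column constraint. Now apply Lemma 6 to $\mathrm{cl}(S)$. ∎

A *chain* is a set of intervals no two of which cross a common point. A chain is definable from its two sets of endpoints, since each left endpoint is paired with the first right endpoint above it.

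**Lemma 8.** *Let $R$ be tame, with $\bar D\in R$ and $\mathit{Eq},B,\bar B,A,L,\bar L\notin R$. Then $R$ is certifiable.*

*Proof.* We first claim that every finite non-empty $V\subseteq C_c$ has a subset $V'$ of at most 19 members with $\langle R\rangle V'=\langle R\rangle V$. Since (W1) fails, Lemma 6 applies. We keep $[a,b]$ and some members for each region.

- On $G_1$, the relation says $x'<x$ if $O\notin R$. If $O\in R$, it says $x'<y$ and $x'\ne x$. Two members realizing the two least left endpoints suffice.
- On $G_2$, the failure of (W5) shows that $\bar A\in R$ implies $\bar O\in R$. So the relation says that $y'$ lies in a final segment, from which $y$ may have been removed. Two members realizing the two greatest right endpoints suffice.
- The regions $G_3,G_4,G_5$ give seven flat pairs. In each, one sign is fixed, and the allowed values of the other are read from a horizontal or vertical line of the $3\times3$ block. No line meets $R$ in its middle entry alone. Indeed, $B,\mathit{Eq},\bar B$ are absent, $\bar E$ is accompanied by $\bar D$, and $E$ is accompanied by $D$ or $O$ because (W4) fails. Hence, if some member of the part is a witness, so is a member for which the varying endpoint is least or greatest. Two members per pair suffice.

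This gives $1+2+2+14=19$ members.

The claim extends to closed $V\subseteq C_c$. For each $I\in\langle R\rangle V$, the tuples in $V^{19}$ with a component in $R(I)$ form a closed set. By the finite case, these sets have the finite intersection property, so they have a common element.

Now let $S$ be arbitrary. As $L,\bar L\notin R$, the set $R([x,y])$ is contained in $C_{x-1}\cup\dots\cup C_y$, and so is compact. By Zorn's lemma there is a minimal closed $W\subseteq\mathrm{cl}(S)$ that meets $R(I)$ for all $I\in\langle R\rangle S$. Replacing $W\cap C_c$ by the subset given by the claim leaves a closed set with the same property. By minimality, at most 19 members of $W$ cross any point.

Consequently, at most 38 members of $W$ have an infinite endpoint. The other members form a union of 19 chains: every finite subfamily does, by greedy colouring from left to right, and compactness gives the general case. So $W$ is described by a bounded number of point sets.

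The certificate guesses these point sets and checks $W\subseteq\mathrm{cl}(S)$ by Lemma 5. The set $\langle R\rangle W$ is defined from the point sets by an MSO formula $\chi(x,y)$. It remains to check $\langle R\rangle S\subseteq\langle R\rangle W$. This is the column constraint
$$\forall x'\ \forall y'\in S_{x'}\ \forall x<y\ \big([x,y]\,R\,[x',y']\rightarrow\chi(x,y)\big).$$
The certificate returns $\langle R\rangle W$, which the two checks force to equal $\langle R\rangle S$. ∎

**Lemma 9.** *The relation $\{D,O\}$ is certifiable.*

*Proof.* The relation says $x<x'<y$ and $y'\ne y$. Let $g(y)$ be the greatest $z<y$ with $S_z\not\subseteq\{y\}$, if there is one. Then $[x,y]\in\langle\{D,O\}\rangle S$ iff $g(y)$ exists and exceeds $x$.

Guess point sets $X,Y$. Let $U$ consist of the intervals $[z,y]$ such that $z\in X$ and $y$ is the first point of $Y$ above $z$. Let $h(y)$ be the greatest $z\in\ell(S)$ with $z<y$ and $[z,y]\notin U$, if there is one. Impose the column constraints
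$$[z,y]\in U\rightarrow S_z=\{y\},\qquad z=h(y)\rightarrow S_z\ne\{y\}.$$
They force $h=g$, so the result is definable from point sets.

To satisfy them, let $U_0$ consist of the intervals $[z,y]$ with $z\in\ell(S)$ such that $S_{z'}=\{y\}$ for all $z'\in\ell(S)\cap[z,y)$. Two members of $U_0$ that cross a common point have the same right endpoint, as the column at the larger left endpoint shows. Hence $X=\ell(U_0)$ and $Y=r(U_0)$ give $U=U_0$, and both constraints hold. ∎

A point $z$ has one of five *positions* with respect to $[x',y']$:
$$(1)\ y'<z,\qquad(2)\ y'=z,\qquad(3)\ x'<z<y',\qquad(4)\ x'=z,\qquad(5)\ x'>z.$$
For $H\subseteq\{1,\dots,5\}$, let $\Pi_H(S)$ be the set of points that have a position in $H$ with respect to some member of $S$.

**Lemma 10.** *If $H$ is neither $\{2\}$ nor $\{2,4\}$, then $\Pi_H$ is certifiable.*

*Proof.* Such an $H$ is a union of sets among $\{1\}$, $\{1,2\}$, $\{3\}$, $\{2,3\}$, $\{4\}$, $\{5\}$, $\{2,5\}$. Assume $S\ne\emptyset$. The cases $\{4\}$ and $\{5\}$ are definable from $\ell(S)$.

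For $\{3\}$ and $\{2,3\}$, apply Lemma 8 to $\{\bar O,\bar E,\bar D\}$ and $\{\bar A,\bar O,\bar E,\bar D\}$, and evaluate on $[z,z+1]$.

For $\{1\}$ and $\{1,2\}$, we need only $\min r(S)$. If it exists, guess a member of $S$ that attains it and check minimality column by column. It fails to exist iff $S$ contains a chain that is unbounded to the left, and such a chain can be guessed.

For $\{2,5\}$, the result is $\mathbb Z$ if $\ell(S)$ has no maximum. If $c=\max\ell(S)$, the result is $(-\infty,c)\cup r(S')$, where $S'$ consists of the members with $x'\le c\le y'$. These cross $c-1$ or $c$, so $S'$ is a union of two pinned sets. ∎

**Theorem 11.** *Every tame relation $R$ is certifiable.*

*Proof.* Assume $S\neq\emptyset$. There are three cases.

*Case $L\in R$.* If $\ell(S)$ has no maximum, $\langle R\rangle S$ contains all intervals. Otherwise let $c=\max\ell(S)$. All $[x,y]$ with $y<c$ belong to $\langle R\rangle S$. The members of $S$ with $x'\le c\le y'$ form a union of two pinned sets, and are handled by Lemma 7. The remaining members form a set $S'$ in which $y'<c$.

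For $y\ge c$, the relation from $[x,y]$ to a member of $S'$ is $\bar L,\bar A,\bar O,B$, or $D$, according as $x$ has position $1,2,3,4$, or $5$. So $[x,y]\in\langle R\rangle S'$ iff $x\in\Pi_H(S')$, for a set $H$ determined by $R$. Since (W3) fails, Lemma 10 applies.

*Case $\bar L\in R$ and $L\notin R$.* Lemma 10 lets us find $c=\min r(S)$, or certify that there is no minimum. In the latter case $\langle R\rangle S$ contains all intervals. In the former, it contains all $[x,y]$ with $x>c$. The members with $x'\le c\le y'$ are again handled by Lemma 7. The remaining members have $x'>c$.

For $x\le c$, the relation from $[x,y]$ to such a member is $D,E,O,A$, or $L$, according as $y$ has position $1,2,3,4$, or $5$. Since (W4) fails, Lemma 10 applies.

*Case $L,\bar L\notin R$.* It suffices to treat $R'=R\setminus\{\mathit{Eq},B,\bar B,A\}$. If $\bar D\in R$, then $R'$ is tame and Lemma 8 applies. Otherwise $\bar O,\bar E\notin R$ because (W6) fails, and then $\bar A\notin R$ because (W5) fails. So $R'\subseteq\{D,E,O\}$. As (W1) and (W2) fail, $R'$ is $\emptyset$, $\{D,O\}$, or $\{D,E,O\}$. Lemmas 5 and 9 cover these. ∎

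## 4 Complexity bounds for the satisfiability problem

### 4.1 Tame relations

**Theorem 12.** *If all relations in $\mathcal R$ are tame, satisfiability of $AB\bar B\bar L[\mathcal R]$ is EXPSPACE-complete over every standard class.*

*Proof.* Given $\varphi$, use a point variable $\Omega$ for the order. An MSO sentence says that $\Omega$ is a convex subset of $\mathbb Z$ of an allowed kind. For each subformula $\psi$, use a variable $S_\psi$ that contains only intervals over $\Omega$.

Boolean connectives are handled by Lemma 5. For a modality, Theorem 11 lets us require that $S_{\langle R\rangle\psi}$ be the restriction of $\langle R\rangle S_\psi$ to $\Omega$. Finally, require $S_\varphi\ne\emptyset$. This system has $O(|\varphi|)$ conjuncts and is solvable iff $\varphi$ is satisfiable over the class. There are finitely many Allen relations, so its MSO formulas come from a fixed finite set. Theorem 4 gives the upper bound.

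Satisfiability of $AB\bar B$ is EXPSPACE-hard over $\mathbb N$ [16] and over finite orders [2]. The truth of an $AB\bar B$-formula on $[x,y]$ depends only on the part of the model from $x$ onwards, so these bounds also hold over $\mathbb Z$ and $\mathbb Z^-$, respectively. For a union of kinds, add as a conjunct either $[\bar B]\bot\vee\langle\bar B\rangle[\bar B]\bot$, which says that there is a last point, or its negation. ∎

### 4.2 Wild relations

We collect some tools available in $AB\bar B\bar L$. Put
$$\Box\psi=\psi\wedge[A]\psi\wedge[B]\psi\wedge[\bar B]\psi\wedge[\bar L]\psi,\qquad [U]\psi=\Box^5\psi.$$
On orders with at least four points, $[U]$ is the universal modality. Indeed, if there is no first point, the steps $\bar L,A,A$ reach every interval. If $0$ is the first point, at most three steps reach $[0,1]$, and at most two more reach any interval. We always include the conjunct $\neg[U]\neg\langle B\rangle\langle B\rangle\top$, which forces four points.

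A point $z$ has *label* $a$ if $a$ holds on $[z,z+1]$. With $\pi=[B]\bot$, the formulas
$$a^\ell=(\pi\wedge a)\vee\langle B\rangle(\pi\wedge a),\qquad a^r=\langle A\rangle(\pi\wedge a)$$
test the labels of the left and right endpoints. We can thus constrain the labels of adjacent points and require a label to occur. We can also require it to recur to the right or to the left, by $[U]\langle\bar B\rangle a^r$ or $[U]\langle\bar L\rangle a^r$.

By storing the run of a finite automaton in further labels, we can force the labels to spell a word of a given regular language, padded with blanks. The same holds for a one-sided infinite word accepted by a Büchi automaton. In the encodings below, the points that carry data are placed at distance at least two from each other.

The formula $[U](p\to[B]\neg p)$ allows at most one $p$-interval in each column. If $\psi$ holds at most once in each column, then
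$$\mathsf{up}_a\psi=a^r\wedge\langle B\rangle\psi\wedge\neg\langle B\rangle(a^r\wedge\langle B\rangle\psi)$$
marks the interval of that column that ends at the next $a$-point. Replacing $B$ by $\bar B$ gives $\mathsf{down}_a\psi$, for the previous $a$-point in the column.

**Lemma 13.** *If $R$ satisfies (W1) or (W2), then $AB\bar B\bar L[\{R\}]$ is undecidable over every standard class.*

*Proof.* Let $M$ be a deterministic two-counter machine that starts with empty counters and empties them before halting. We force a finite word consisting of three parts:

- an origin $o$;
- two sets $T_1,T_2$ of *tokens*, each coloured alternately with two colours;
- a path from the initial to the halting state in the control graph of $M$, with one point per transition.

Let $Y_i^+$ and $Y_i^-$ be the points that increment and decrement counter $i$, and label its zero tests by $\mathit{zero}_i$. We force letters $p_i^\pm$ to be graphs of functions $T_i\to Y_i^\pm$, and require
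$$[U]\big(p_i^-\to\langle B\rangle p_i^+\wedge\neg\langle B\rangle(\mathit{zero}_i^r\wedge\langle B\rangle p_i^+)\big).$$
So each token has an increment followed by a decrement, with no zero test of that counter in between.

If the four functions are bijections, the path is a computation. The value of a counter is then the number of its tokens that are between their increment and their decrement. Conversely, a halting computation gives such bijections: assign the $k$-th increment and the $k$-th decrement to the $k$-th token. The tokens may be counted from either end.

It therefore suffices, for one function $f:T\to Y$ with graph $p$, to give a formula that forces $f$ to be bijective. The formula must hold for the monotone bijection in a direction depending only on $R$. All intervals involved below cross the last token, so only the $3\times3$ block matters.

Suppose first that (W2) holds with $E,\bar E\in R$. Then $\mathit{Eq}\notin R$. The formula $[U](p\to\neg\langle R\rangle p)$ says that $f$ is injective, and $[U](o^\ell\wedge Y^r\to\langle R\rangle p)$ says that it is surjective.

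In the remaining cases we choose signs $\sigma,\tau\in\{\pm1\}$ and an operator $\Diamond$.

- Under (W1), let $(\sigma,\tau)$ be a corner of $R$ and let $\Diamond=\langle R\rangle$. The only other corner that $R$ can contain is $(-\sigma,-\tau)$.
- Under (W2), $R$ contains exactly one of $E,\bar E$. Let $\sigma=1$ for $E$ and $\sigma=-1$ for $\bar E$. Let $\tau=-1$ and $\Diamond=\langle R\rangle\langle B\rangle$.

List $T$ as $x_1,x_2,\dots$ with $\sigma x_i$ increasing. List $Y$ as $y_1,\dots,y_s$ with $\tau y_j$ decreasing. Write $f(x_i)=y_{g(i)}$. Let $\chi(i,j)$ mean that $\Diamond p'$ holds on $[x_i,y_j-\tau]$, where $p'$ is $p$ restricted to the tokens whose colour differs from that of $x_i$. No $p'$-interval shares an endpoint with this interval. Comparing signs gives, in both cases:

- $\chi(i,j)$ holds if $g(i+1)\le j$;
- $\chi(i,j)$ implies that some $k$ satisfies either $k>i$ and $g(k)\le j$, or $k<i$ and $g(k)>j$.

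We impose three conditions:

1. $\chi(i,g(i))$ fails for every $i$.
2. $\chi(i,g(i)+1)$ holds whenever $g(i)<s$.
3. If $s>0$, some $p$-interval ends at $y_1$.

To express them, label the points $y_j-\tau$ by $a$. The intervals in conditions 1 and 2 are defined by $\mathsf{up}_ap$ and $\mathsf{up}_a\mathsf{up}_ap$ if $\tau=-1$, and likewise with $\mathsf{down}_a$ if $\tau=1$.

Condition 1 makes $g$ strictly increasing. Conditions 2 and 3 then make it surjective. Conversely, all three hold when $|T|=s$ and $g$ is the identity. So $M$ halts iff the resulting formula is satisfiable, and the finite encoding fits into an order of each kind. ∎

For the other patterns we use lossy machines. A *lossy machine* is a finite graph of control states, with finitely many counters over $\mathbb N$. Each edge carries tests $u=0$ and bounds $u'\le v+d$. Here $u,v$ are counters, $d\in\{-1,0,1\}$, and a prime denotes the value after the step. A counter with no stated bound has the bound $u'\le u$.

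These machines include the usual lossy counter machines. For those, deciding whether a given control state is reachable from the initial state with empty counters is not primitive recursive [20]. The next lemma is a variant of results of Mayr [13], Ouaknine and Worrell [18], and Demri and Lazić [7]. We prove it for our model using their ideas.

**Lemma 14.** *Given a lossy machine with a marked edge, it is undecidable whether some run indexed by $\mathbb N$ takes that edge infinitely often. The same holds for runs indexed by $\mathbb Z^-$.*

*Proof.* Let $M$ be a deterministic machine with counters $u_1,u_2$, initially empty. Add a budget counter $b$. Simulate a transition that adds $(d_1,d_2)$ by an edge with the same zero tests and the bounds $u_i'\le u_i+d_i$ and $b'\le b-d_1-d_2$. The *total* $u_1+u_2+b$ cannot rise on such an edge. If it stays the same, the step is exact.

For $\mathbb N$, assume that $M$ empties its counters before halting. Add a marked edge from the halting state to the initial state that tests $u_1=u_2=0$. In an infinite run the total is eventually constant. So if the marked edge recurs, $M$ halts. The converse holds by taking a large enough budget.

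For $\mathbb Z^-$, we reduce from the undecidable question whether $u_1+u_2$ is unbounded along the computation of $M$. Add a counter $t$, states $s_0,s_1,s_2$, and these edges:

- from $s_0$ to the initial state of $M$, testing $u_1=u_2=0$;
- from each state of $M$ to $s_1$, testing $b=0$;
- for $i=1,2$, a loop at $s_1$ with $u_i'\le u_i-1$ and $b'\le b+1$;
- from $s_1$ to $s_0$, with $b'\le b+1$;
- a marked edge from $s_0$ to $s_2$, with $t'\le t-1$ and $t'\le b$;
- from $s_2$ to $s_0$, testing $u_1=u_2=b=0$.

A *round* goes from $s_0$ back to $s_0$ through $s_1$. The total can rise only on its last edge, and by at most one. A round that raises the total from $k$ to $k+1$ is exact, so it shows that $M$ reaches $u_1+u_2=k$.

Suppose the marked edge recurs towards the past. The values of $t$ after its occurrences are unbounded, and hence so are the totals before them. Between two consecutive occurrences the total starts from $0$. Therefore, for every $k$, some round raises it from $k$ to $k+1$, and $M$ is unbounded.

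Conversely, if $M$ is unbounded, there is an exact round for every total. For $k\ge1$, start at $s_0$ with total $0$ and $t=k+1$, and perform $k$ such rounds. Then return to $s_0$ through the marked edge, with total $0$ and $t=k$. Concatenating these pieces for $k=\dots,2,1$ gives the required run. ∎

**Lemma 15.** *Suppose $R$ satisfies one of (W3)–(W6). Satisfiability of $AB\bar B\bar L[\{R\}]$ is not primitive recursive over any standard class, and it is undecidable over those that contain $\mathbb Z$.*

*Proof.* Encode a run of a lossy machine by finite blocks delimited by separators $\#$. Let $\mu_k$ be the counter valuation of configuration $k$. Block $k$ has $\mu_k(u)+2$ points labelled $u$ for each counter $u$. Its labels also record the control state, the next edge, and the parity of $k$. An automaton checks the control graph, the zero tests, and the reachability or recurrence condition. It remains to enforce the bounds.

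Fix a bound $u'\le v+d$ and a parity. For each $k$ of that parity whose edge carries this bound, the automaton marks two sets:

- $X_k$, consisting of all but the first $1-d$ of the $v$-points of block $k$;
- $Y_k$, consisting of all but the first of the $u$-points of block $k+1$.

The bound is equivalent to $|Y_k|\le|X_k|$. Let $X$ and $Y$ be the unions of these sets. They are disjoint because the parity is fixed.

Use a fresh letter $p$ that holds at most once in each column. Require each $p$-interval to start in $X$, end in $Y$, and contain exactly one separator. It then goes from some $X_k$ to $Y_k$. All the inequalities $|Y_k|\le|X_k|$ hold iff $p$ can be chosen so that every $z\in Y$ is the right endpoint of a $p$-interval.

To express this last condition, we require $\langle R\rangle p$ on a test interval for each $z\in Y$. The table lists the relations that can hold from the test interval to a $p$-interval.

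| Case | Test interval | $p$-interval ends at $z$ | $p$-interval ends elsewhere |
|---|---|---|---|
| (W3) | from $z$ to the last separator | $\bar A$ | $\bar L,\bar O,D$ |
| (W4) | from the first separator to $z$ | $E$ | $D,O,L$ |
| (W5) | from $z$ to the next separator | $\bar A$ | $\bar L,\bar O,L$ |
| (W6), $\bar O\in R$ | $[z-1,z+1]$ | $\bar O$ | $\bar L,\bar D,L$ |
| (W6), $\bar E\in R$ | $[z-1,z]$ | $\bar E$ | $\bar L,\bar D,L$ |

All rows use that no $p$-interval starts at $z$. The third row uses the parity, and the last two use the spacing of the data points. In each row, $R$ contains the relation in the third column and none of those in the fourth. So the test succeeds exactly when a $p$-interval ends at $z$. The test intervals are definable from the labels using $\langle B\rangle$.

In all cases this encodes finite runs, which fit into an order of each kind. The first assertion follows from [20]. Under (W4), (W5), or (W6) it also encodes runs indexed by $\mathbb N$, and under (W3) it encodes runs indexed by $\mathbb Z^-$. Both fit into $\mathbb Z$, so Lemma 14 gives the second assertion. ∎

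Lemmas 13 and 15 together give the lower bound.

**Theorem 16.** *If $\mathcal R$ contains a wild relation, satisfiability of $AB\bar B\bar L[\mathcal R]$ is not primitive recursive over any standard class. It is undecidable over every standard class that contains $\mathbb Z$.*

Combining this with Theorem 12, we obtain the dichotomy.

**Corollary 17.** *Over the class of all strongly discrete linear orders, and over $\mathbb Z$, satisfiability of $AB\bar B\bar L[\mathcal R]$ is EXPSPACE-complete if all relations in $\mathcal R$ are tame, and undecidable otherwise.*

## 5 Conclusions

Over the class of strongly discrete orders, $AB\bar B\bar L$ has a unique largest decidable extension by modalities from Allen's algebra. This extension is strictly more expressive than $AB\bar B\bar L$ and has the same complexity. The same 4056 relations mark the boundary of EXPSPACE over the finite orders, $\mathbb N$, and $\mathbb Z^-$.

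On these three kinds we have not classified decidability for the wild relations that satisfy neither (W1) nor (W2). Some of them are decidable there, such as $\bar A$ over finite orders [15]. Our proofs rely on strong discreteness, and we leave open the corresponding classification over dense orders and over all linear orders.
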